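\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bP}{{\bf P}}
\newcommand{\be}{{\bf e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\rb}{\bar\rho}
\newcommand{\SNR}{{\rm SNR}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cd}{\overset{d}{\rightarrow}}
\newcommand{\cp}{\overset{p}{\rightarrow}}

\begin{document}
\title{Optimal Power of Two-Sample Tests for Sparse Multinomial\\ Distributions with Rearranged Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Euclidean test of Plunkett and Park for two sparse multinomial distributions has asymptotic power $\bar\Phi(z_{1-\alpha}-\delta)$ at signal-to-noise ratio $\delta$. We determine how far this can be raised when, as in their Zipf experiments, one probability vector is a rearrangement of the other. Suppose that the ratio of the sample sizes has a finite positive limit, and that the expected count in the cell of a random observation has approximately a law $G$ with finite positive mean. The best power that can be guaranteed is then $\bar\Phi(z_{1-\alpha}-\omega\delta)$, where $\omega$ is the value of an explicit convex program. We show that $\omega=1$ if the sample sizes are asymptotically equal and $\omega>1$ otherwise. We also give a closed form test which is asymptotically minimax when only the mean and variance of $G$ are specified and no cell dominates. For unequal sample sizes and finite variance, its gain equals $\omega$ exactly when $G$ is a gamma law or a point mass.
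\end{abstract}

\section{Introduction}
Let ${\bf N}_c=(N_{c1},\ldots,N_{ck})$, $c=1,2$, be independent multinomial vectors with sample sizes $n_c$ and probability vectors $\bP_c=(p_{c1},\ldots,p_{ck})$. Put $n=n_1+n_2$ and $\bxi=\bP_1-\bP_2$. Plunkett and Park (2017) test $\bP_1=\bP_2$ by a studentized estimator $T$ of $\|\bxi\|_2^2$. They show that its power at level $\alpha$ is $\bar\Phi(z_{1-\alpha}-\SNR)+o(1)$, where $\bar\Phi$ is the standard normal tail, $\bar\Phi(z_{1-\alpha})=\alpha$, and
\[
\SNR=\frac{\|\bxi\|_2^2}{\sigma_k},\qquad \sigma_k^2=2\sum_{i=1}^k\Big(\frac{p_{1i}}{n_1}+\frac{p_{2i}}{n_2}\Big)^2 .
\]
In their Experiments 1, 5 and 7, $\bP_2$ is obtained by exchanging two entries of a Zipf vector $\bP_1$. This suggests the problem
\begin{equation}\label{problem}
H_0:\bP_1=\bP_2\quad\mbox{vs.}\quad H_1:\bP_2\mbox{ is a rearrangement of }\bP_1\mbox{ and }\SNR\ge\delta,
\end{equation}
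with $\bP_1$ and the permutation both unknown. An example is a pair of text collections which share a rank-frequency curve but rank the words differently.

We find the exact asymptotic minimax power for (\ref{problem}) on sparse tables with comparable sample sizes. If $n_1\sim n_2$, as in all the simulations of Plunkett and Park, then no test guarantees more than their power function, even though it may use the restriction to rearrangements. For every other limiting ratio, the signal-to-noise ratio can be multiplied by a factor larger than one. The largest possible factor is $\{(n_1^2+n_2^2)/(2n_1n_2)\}^{1/2}$. The main step is that the effect of any permutation on the counts is a mixture of the effects of simple cycles, each made of one jump and many small steps back. A minimization over permutations thus becomes a minimization over all probability laws on a quadrant.

Section \ref{existing} reviews earlier work and Section \ref{results} states the results. They are proved in Sections \ref{normal}--\ref{optimal}. Section \ref{neighbor} treats the neighborhood test, Section \ref{examples} gives examples, and Section \ref{conclusion} concludes.

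\section{Existing Results on the Power of Multinomial Tests}\label{existing}
For unrestricted alternatives, optimal rates are known. See Chan et al.\ (2014), Bhattacharya and Valiant (2015) and Diakonikolas and Kane (2016), Lam-Weil et al.\ (2022) for local rates, and Kim et al.\ (2022) for Euclidean separation with unequal samples. Cai et al.\ (2024) show that detection is possible when their signal-to-noise ratio diverges and impossible when it vanishes. Such results leave a constant factor undetermined, and that factor decides the power in (\ref{problem}). Sharp constants for the one-sample test of uniformity were found by Gupta and Price (2022) and Kipnis (2023). We use the general method of Ingster and Suslina (2003), in which a least favorable prior minimizes a Hilbert norm.

The restriction to rearrangements was introduced by Canonne and Wimmer (2021) for the case where one vector is known. They show that order $\log^2k$ observations are then necessary and sufficient at a fixed total variation distance. We know of no earlier exact power bound for rearrangements.

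Our statistic is related to edge-count tests on the graph joining equal observations. The Euclidean statistic corresponds to the weighted count of Chen et al.\ (2018), which was designed to correct the unweighted count of Friedman and Rafsky (1979) for unequal samples. The statistic below interpolates between the two, with a weight estimated from the data.

\section{New Test Statistic and the Optimal Power}\label{results}
Throughout, $\bP_2$ is a rearrangement of $\bP_1$, possibly equal to it, and $\alpha\in(0,1)$ and $\delta>0$ are fixed. For a probability vector $\bP$, let
\[
p_*=\max_ip_i,\qquad s=\sum_ip_i^2,\qquad v=\sum_ip_i^3-s^2,\qquad \kappa_n=nv/s .
\]
The \emph{shape} $G_{n,\bP}$ is the law of $np_I$ when $I$ is drawn from $\bP$. It has mean $ns$ and variance-to-mean ratio $\kappa_n$. All these quantities agree for $\bP_1$ and $\bP_2$. We use
\begin{eqnarray*}
&&\mbox{Condition 1:}\quad n\to\infty,\quad n_1/n\to\rho\in(0,1),\\
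&&\mbox{Condition 2:}\quad p_*^2/s\to0,\\
&&\mbox{Condition 3:}\quad n^2s\to\infty .
\end{eqnarray*}
These are implied by Conditions 1--3 of Plunkett and Park. Condition 1 is assumed everywhere, and we put
\[
\rb=1-\rho,\qquad \theta=\frac{(\rho-\rb)^2}{2\rho\rb}.
\]

\subsection{The Proposed Test Statistic}
Write $x^{(j)}=x(x-1)\cdots(x-j+1)$ and
\[
A_c=\sum_i\frac{N_{ci}^{(2)}}{n_c^{(2)}},\qquad D=A_1+A_2-2\sum_i\frac{N_{1i}N_{2i}}{n_1n_2},\qquad L=A_1-A_2 .
\]
The statistic $D$ is unbiased for $\|\bxi\|_2^2$, and it differs from the numerator of $T$ by the negligible term $A_1/n_1+A_2/n_2$. For a rearrangement $EL=0$, so $L$ is a control variate. Define
\[
\beta=\frac{n_2^2-n_1^2}{(n_1-n_2)^2+2n_1n_2(1+\kappa_n)},\qquad
\omega_n=\Big\{1+\frac{(n_1-n_2)^2}{2n_1n_2(1+\kappa_n)}\Big\}^{1/2}.
\]
Using one of the samples, say the larger one $c$, put $S_j=\sum_iN_{ci}^{(j)}$ and
\[
\hat s=A_c,\qquad \hat v=\frac{S_3}{n_c^{(3)}}-\frac{S_2^2-4S_3-2S_2}{n_c^{(4)}},\qquad \hat\kappa=\frac{n\max(\hat v,0)}{\hat s}.
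\]
\begin{lemma}\label{ratio}
Under Conditions 1--3, $\hat s/s\cp1$ and $(1+\hat\kappa)/(1+\kappa_n)\cp1$.
\end{lemma}
The proof is in the Appendix. Let $\hat\beta$ and $\hat\omega$ be obtained by substituting $\hat\kappa$ for $\kappa_n$. We reject $H_0$ when
\[
T^*=\frac{\hat\omega\,(D-\hat\beta L)}{\sqrt{2\hat s}\,(1/n_1+1/n_2)}>z_{1-\alpha},
\]
with $T^*=0$ if $\hat s=0$.

\begin{theorem}\label{clt}
Assume Conditions 1--3. If $\SNR=O(1)$, then $T^*-\omega_n\SNR\cd N(0,1)$. In particular the test has asymptotic size $\alpha$ and power $\bar\Phi(z_{1-\alpha}-\omega_n\SNR)+o(1)$. If $\SNR\to\infty$, the power tends to one.
\end{theorem}

For a class $\cS$ of probability vectors, of any finite lengths, let $\Pi_n(\cS)$ be the maximin power in (\ref{problem}). That is, we take the infimum of the power over alternatives with $\bP_1\in\cS$, and then the supremum over randomized tests whose size is at most $\alpha$ whenever $\bP_1=\bP_2\in\cS$. We say that classes $\cS_{n,\epsilon}$ have \emph{optimal power} $\Pi$ if
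\[
\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}|\Pi_n(\cS_{n,\epsilon})-\Pi|=0 .
\]

\begin{theorem}\label{moment}
Let $0<\mu<\infty$ and $0\le\kappa<\infty$. The classes
\begin{equation}\label{mclass}
\{\bP:\ |ns-\mu|\le\epsilon,\ |\kappa_n-\kappa|\le\epsilon,\ p_*^2\le\epsilon s\}
\end{equation}
have optimal power $\bar\Phi\big(z_{1-\alpha}-\delta\sqrt{1+\theta/(1+\kappa)}\big)$, which is the limiting power of $T^*$ at $\SNR=\delta$.
\end{theorem}

\subsection{The Optimal Power at a Given Shape}
Let $G$ be a law on $[0,\infty)$ with mean $\mu\in(0,\infty)$ and variance $\kappa\mu\le\infty$. Write $\pi_l(x)=e^{-x}x^l/l!$, $\pi_{-1}=0$, and $w_l=\int\pi_l\,dG>0$. A pair of counts is denoted by $\zeta=(a,b)$, with $m=a+b$. Sums over $\zeta$ run over $m\ge1$ unless stated otherwise. Put
\[
B(\zeta)=\binom ma\rho^a\rb^{\,b},\qquad \nu(\zeta)=\frac{B(\zeta)w_{m-1}}m,\qquad
\|f\|_G^2=\sum_\zeta\frac{f(\zeta)^2}{\nu(\zeta)},\qquad \tau=\frac{\sqrt{2\mu}}{\rho\rb}.
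\]
Under $H_0$ with shape $G$, about $n\nu(\zeta)$ cells have counts $\zeta$. For $x,y\ge0$, let $r=\rho x+\rb y$, $d=x-y$, $q_{x,y}(\zeta)=\pi_a(\rho x)\pi_b(\rb y)$ and
\begin{equation}\label{Delta}
\Delta_{x,y}(\zeta)=\frac1{d^2}\Big\{q_{x,y}(\zeta)-q_{r,r}(\zeta)-B(\zeta)\frac{a-\rho m}{m}\int_y^x\pi_{m-1}(u)\,du\Big\}.
\end{equation}
By (\ref{split}) below, this extends to a bounded continuous function of $(x,y)$. With $\Delta_Q=\int\Delta_{x,y}\,dQ$, define the \emph{gain}
\begin{equation}\label{gain}
\omega(G)=\tau\inf\big\{\|\Delta_Q\|_G:\ Q\mbox{ is a probability law on }[0,\infty)^2\big\}.
\end{equation}
Let $W_1$ be the Wasserstein distance. Convergence in $W_1$ is weak convergence together with convergence of the mean.

\begin{theorem}\label{local}
For every such $G$, the classes $\{\bP:W_1(G_{n,\bP},G)\le\epsilon\}$ have optimal power $\bar\Phi(z_{1-\alpha}-\omega(G)\delta)$.
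\end{theorem}

To evaluate the gain, let $X\sim G$, let $N$ be Poisson with mean $X$ given $X$, and put
\begin{equation}\label{J}
J(G)=\frac1\mu E\{N-E(X|N)\}^2=\frac1\mu\sum_{l\ge0}\frac{\{lw_l-(l+1)w_{l+1}\}^2}{w_l}.
\end{equation}
Jensen's inequality and $E(N-X)^2=\mu$ give $J(G)\le1$.

\begin{theorem}\label{value}
\begin{enumerate}
\item $1+\theta/(1+\kappa)\le\omega(G)^2\le1+\theta J(G)\le1+\theta$.
\item $\omega(G)=1$ if and only if $\rho=1/2$. This includes the case $\kappa=\infty$.
\item Let $\rho\ne1/2$ and $\kappa<\infty$. Then $\omega(G)^2=1+\theta/(1+\kappa)$ if and only if $G$ is a gamma law or a point mass.
\item If $G_\lambda$ is the law of $\lambda X$, then $\omega(G_\lambda)^2\to1+\theta$ as $\lambda\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The bounds concern the worst rearrangement with a given $\SNR$, and particular rearrangements may be easier to detect. They also use the fact that the sorted vector is known only approximately. The size of $T^*$ does not rely on the restriction to rearrangements, but its power does, since in general $EL=\|\bP_1\|_2^2-\|\bP_2\|_2^2$.
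\end{remark}

\section{Asymptotic Normality of $T^*$}\label{normal}
Below, $C$ denotes a constant which may change from line to line. For a rearrangement,
\begin{equation}\label{sigma}
\sigma_k^2=2s\Big(\frac1{n_1}+\frac1{n_2}\Big)^2-\frac{2\|\bxi\|_2^2}{n_1n_2}\asymp\frac s{n^2}.
\end{equation}
If $\SNR=O(1)$ and Condition 3 holds, then $\|\bxi\|_2^2=o(s)$ and the second term is negligible.

\medskip\noindent{\bf Proof of Theorem \ref{clt}.}
Put $\eta_n=p_*^2/s+1/(n^2s)\to0$, and note that $s\le p_*$ and $p_*/(ns)\le\eta_n$. Let $\be_1,\ldots,\be_n$ be the centered indicator vectors of the observations, with covariance matrices $\Sigma_j$, and let $\bar\be_c$ be their average over sample $c$. Let $U_c$ and $U_{12}$ be the averages of $\be_j\cdot\be_l$ over distinct pairs within sample $c$ and between the samples. Then
\[
D-\beta L=\|\bxi\|_2^2+2\bxi\cdot(\bar\be_1-\bar\be_2)+Y,
\]
\[
Y=(1-\beta)U_1+(1+\beta)U_2-2U_{12}-2\beta(\bP_1\cdot\bar\be_1-\bP_2\cdot\bar\be_2).
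\]
The term $2\bxi\cdot(\bar\be_1-\bar\be_2)$ has variance at most $Cp_*\|\bxi\|_2^2/n=o(\sigma_k^2)\SNR$. Since $|\beta|\le1$ and $\beta^2\kappa_n\le C$, both $Y$ and $\beta L$ have variance $O(\sigma_k^2)$. By Lemma \ref{ratio}, $(\hat\beta-\beta)L=o_p(\sigma_k)$ and $\hat\omega/\omega_n\cp1$. This proves the claim for $\SNR\to\infty$.

Now let $\SNR=O(1)$. Then ${\rm tr}(\Sigma_j\Sigma_l)\sim s$ for all $j,l$. The terms of $Y$ are uncorrelated, so
\[
\Var\,Y\sim\frac{2s}{n_1^2n_2^2}\big\{n^2-2\beta(n_2^2-n_1^2)+\beta^2(n_1^2+n_2^2+2n_1n_2\kappa_n)\big\}\sim\frac{\sigma_k^2}{\omega_n^2}.
\]
It remains to show that $Y$ is asymptotically normal. Write it as the martingale
\[
\frac{nY}{\sqrt s}=\sum_{l=1}^n({\bf u}_l+{\bf R}_l)\cdot\be_l,\qquad {\bf R}_l=\sum_{j<l}c_{jl}\be_j,
\]
where ${\bf u}_l$ and $c_{jl}$ are nonrandom, $c_{jl}^2\le C/(n^2s)$, ${\bf u}_l'\Sigma_l{\bf u}_l\le C/n$ and $({\bf u}_l\cdot\be_l)^2\le C\eta_n$. Since $0\le\Sigma_j\le{\rm diag}(\bP_c)$ in sample $c$, we have for $j\ne j'$
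\[
E(\be_j\cdot\be_{j'})^4\le4s,\qquad E(\be_j'\Sigma_l\be_j)^2\le2p_*s,\qquad E(\be_j'\Sigma_l\be_{j'})^2\le p_*^2s,\qquad E({\bf u}_l'\Sigma_l\be_j)^2\le Cp_*^2/n .
\]
The conditional variance $V_l=({\bf u}_l+{\bf R}_l)'\Sigma_l({\bf u}_l+{\bf R}_l)$ therefore satisfies
\[
\Var\,V_l\le C\Big\{\frac{p_*^2}{n^2s}+\frac{np_*s+n^2p_*^2s}{n^4s^2}\Big\}\le\frac{C\eta_n}{n^2}.
\]
Hence $\Var\sum_lV_l\le C\eta_n$. Conditioning on $\be_l$ gives
\[
E\{({\bf u}_l+{\bf R}_l)\cdot\be_l\}^4\le\frac{C\eta_n}n+C\,\frac{ns+n^2p_*s}{n^4s^2}\le\frac{C\eta_n}n .
\]
Thus the conditional variance concentrates and Lyapunov's condition holds. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) finishes the proof. \qed

\section{Properties of the Gain}\label{properties}
Since $x=r+\rb d$ and $y=r-\rho d$, we can expand
\[
q_{x,y}(\zeta)=\frac{B(\zeta)e^{-r}}{m!}x^ay^b=\frac{B(\zeta)e^{-r}}{m!}\sum_{j=0}^m\chi_j(\zeta)r^{m-j}d^j .
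\]
The $\chi_j$ are the Krawtchouk polynomials. The first three are $\chi_0=1$, $\chi_1=a-\rho m$ and $\chi_2=(\rho\rb)^2K/2$, where
\[
K(\zeta)=a^{(2)}/\rho^2+b^{(2)}/\rb^2-2ab/(\rho\rb).
\]
The binomial theorem and the identity $\rho xx'+\rb yy'=rr'+\rho\rb dd'$ show that $\sum_{a+b=m}B\chi_j\chi_{j'}$ equals $\binom mj(\rho\rb)^j$ if $j=j'$ and zero otherwise. Taylor's formula gives $\Delta_{x,y}=\Delta^{(1)}_{x,y}+\Delta^{(2)}_{x,y}$, where
\begin{equation}\label{split}
\Delta^{(1)}_{x,y}=\frac{B\chi_1}m\,g_{m-1}(x,y),\qquad
\Delta^{(2)}_{x,y}=\frac{Be^{-r}}{m!}\sum_{j=2}^m\chi_jr^{m-j}d^{j-2},
\end{equation}
\begin{equation}\label{g}
g_l(x,y)=\int_{-\rho}^{\rb}\big(t+\rho-1\{t>0\}\big)\,\pi_l'(r+td)\,dt .
\end{equation}
The weight in (\ref{g}) is bounded by one and has integral $(\rho-\rb)/2$. For each $\zeta$, $\Delta_{x,y}(\zeta)$ is continuous in $(x,y)$ and vanishes at infinity. Orthogonality gives
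\begin{equation}\label{levels}
\sum_{a+b=m}\Delta_{x,y}=0,\qquad \sum_{a+b=m}K\Delta_{x,y}=\pi_{m-2}(r),\qquad \sum_{a+b=m}K^2\nu=\frac{\tau^2}\mu(m-1)w_{m-1}.
\end{equation}
The second identity also holds for $\Delta^{(2)}$, and the third gives $\sum K^2\nu=\tau^2$.

On $[0,R]^2$ we have $|\Delta_{x,y}|\le BC_R^m/m!$. Also $\nu\ge Bc^m/m!$ for some $c>0$, uniformly in a neighborhood of $G$. By dominated convergence,
\begin{equation}\label{cont}
\|\Delta_Q\|_G\mbox{ is weakly continuous in }(G,Q)\mbox{ for $Q$ supported in }[0,R]^2 .
\end{equation}

\begin{lemma}\label{norm}
Let $g_l(Q)=\int g_l\,dQ$. For every finite measure $Q$,
\[
\|\Delta_Q\|_G^2=\rho\rb\sum_{l\ge0}\frac{g_l(Q)^2}{w_l}+\|\Delta_Q^{(2)}\|_G^2,\qquad \|\Delta_Q^{(2)}\|_G^2=\iint{\cal K}_G\,dQ\,dQ,
\]
with a kernel ${\cal K}_G\ge0$. If $Q_G$ is the law $x\,G(dx)/\mu$ placed on the diagonal $x=y$, then $\tau^2\|\Delta_{Q_G}\|_G^2=1+\theta J(G)$.
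\end{lemma}
\begin{proof}
Apply orthogonality for each $m$. With $h=\rho\rb dd'$, the kernel is
\[
{\cal K}_G=\sum_{m\ge2}\frac{m\,e^{-r-r'}}{(m!)^2w_{m-1}}\cdot\frac{(rr'+h)^m-(rr')^m-mh(rr')^{m-1}}{d^2d'^2},
\]
extended by continuity to $dd'=0$. Each term is nonnegative, because $rr'+h\ge0$ and $t^m$ is convex on $[0,\infty)$. This also justifies exchanging the sum and the integrals.

On the diagonal, $g_l(x,x)=(\rho-\rb)\pi_l'(x)/2$ and
\[
{\cal K}_G=\frac{(\rho\rb)^2}2\sum_{l\ge0}\frac{\pi_l(x)\pi_l(x')}{(l+1)w_{l+1}}.
\]
The last claim follows from $\pi_l'=\pi_{l-1}-\pi_l$ and $\int\pi_l\,dQ_G=(l+1)w_{l+1}/\mu$.
\end{proof}

We next reduce (\ref{gain}) to finite dimension. For $M\ge2$ and a measure $Q$ of total mass $|Q|\le1$, put
\[
t_M(Q)=1-\sum_{m\le M}K\Delta_Q,\qquad \tau_M^2=\sum_{m>M}K^2\nu,\qquad
I_M(Q)=\sum_{m\le M}\frac{\Delta_Q^2}\nu+\frac{t_M(Q)^2}{\tau_M^2}.
\]
These measures form a convex, vaguely compact set on which $I_M$ is continuous. Let $Q_M$ be a minimizer and $I_M^*$ the minimum.

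\begin{lemma}\label{finite}
We have $\tau^2I_M^*\to\omega(G)^2$, and the infimum in (\ref{gain}) is attained.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, $I_M(Q)$ is nondecreasing in $M$. For a probability law $Q$, the same inequality and (\ref{levels}) give $I_M(Q)\le\|\Delta_Q\|_G^2$. So $I_M^*$ increases to a limit $I\le\omega(G)^2/\tau^2<\infty$. A vague limit point $Q$ of $(Q_M)$ has $I_M(Q)\le I$ for every $M$, and hence $\|\Delta_Q\|_G^2\le I$. By (\ref{levels}), $1-|Q|\le t_M(Q)\le\tau_M\sqrt I\to0$. Thus $Q$ is a probability law.
\end{proof}

\noindent{\bf Proof of Theorem \ref{value}.}
The upper bound in part 1 is in Lemma \ref{norm}. Let $Q$ attain (\ref{gain}) and write $g_l=g_l(Q)$. Since $\sum K\Delta_Q^{(2)}=1$, the Cauchy--Schwarz inequality gives $\tau\|\Delta_Q^{(2)}\|_G\ge1$, with equality only if $\Delta_Q^{(2)}=K\nu/\tau^2$. Therefore
\begin{equation}\label{low}
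\omega(G)^2\ge1+\frac{2\mu}{\rho\rb}\sum_l\frac{g_l^2}{w_l}.
\end{equation}
By (\ref{g}), $g_l=\int\pi_l'\,dH$ for a finite signed measure $H$ of total mass $(\rho-\rb)/2$. So $g_l=h_{l-1}-h_l$, where $h_l=\int\pi_l\,dH$ is absolutely summable, $h_{-1}=0$ and $\sum h_l=(\rho-\rb)/2$. If $\rho\ne1/2$, the $g_l$ cannot all vanish. This proves part 2.

If $\kappa=\infty$, the lower bound in part 1 follows from (\ref{low}). Let $\kappa<\infty$, so that $\sum(l-\mu)^2w_l=\mu(1+\kappa)$. Then $\sum(l-\mu)g_l$ converges absolutely. Summation by parts and $\liminf l|h_l|=0$ show that it equals $(\rho-\rb)/2$. Hence
\begin{equation}\label{cs}
\sum_l\frac{g_l^2}{w_l}\ge\frac{(\rho-\rb)^2}{4\mu(1+\kappa)},\quad\mbox{with equality only if}\quad g_l=\frac{(\rho-\rb)(l-\mu)w_l}{2\mu(1+\kappa)} .
\end{equation}
With (\ref{low}), this proves part 1.

For part 3, suppose that equality holds in both (\ref{low}) and (\ref{cs}). Consider the functional $f\mapsto\sum_{a+b=4}(-1)^b\rho^{-a}\rb^{-b}f(a,b)$. It maps $q_{x,y}$ to $e^{-r}d^4/24$, and hence $\Delta^{(2)}_{x,y}$ to $e^{-r}d^2/24$. It maps $K\nu$ to a multiple of the fourth difference of a quadratic, which is zero. So $Q$ is supported on the diagonal. Then (\ref{levels}) gives $\int\pi_l\,dQ=(l+1)w_{l+1}/\mu$, so that $g_l=(\rho-\rb)\{lw_l-(l+1)w_{l+1}\}/(2\mu)$. Comparing with (\ref{cs}),
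\[
(l+1)w_{l+1}=\frac{\mu+\kappa l}{1+\kappa}\,w_l,\qquad l\ge0 .
\]
This says that $E(X|N)$ is affine, the classical characterization of the gamma prior (Diaconis and Ylvisaker, 1979). Indeed, the recursion determines $(w_l)$ and hence $G$. It holds for the gamma law with mean $\mu$ and scale $\kappa$, read as a point mass if $\kappa=0$. Conversely, the recursion gives $J(G)=1/(1+\kappa)$, so the two bounds in part 1 coincide.

For part 4, let all quantities refer to $G_\lambda$. Then $w_1/\mu=E(Xe^{-\lambda X})/EX\to1$, and
\[
\Big(1-\int e^{-r}dQ\Big)^2=t_2(Q)^2\le\tau_2^2\|\Delta_Q\|_{G_\lambda}^2\le(1+\theta)(1-w_1/\mu)\to0 .
\]
So $Q$ tends to the point mass at the origin and $g_1\to(\rho-\rb)/2$. The term $l=1$ on the right of (\ref{low}) then tends to $\theta$. \qed

\section{Proof of Optimality}\label{optimal}
\subsection{The Lower Bound on the Type II Error}
A \emph{pattern} is a finite list of pairs $(x_j,y_j)$, not all on the diagonal, such that $(y_j)$ is a permutation of $(x_j)$. Its \emph{energy} is $\cE=\sum d_j^2$. Its \emph{energy law} puts mass $d_j^2/\cE$ on $(x_j,y_j)$.

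\begin{lemma}\label{cycles}
A pattern with energy law $Q$ satisfies $\sum_j(q_{x_j,y_j}-q_{r_j,r_j})=\cE\Delta_Q$. The energy laws of patterns in $[0,R]^2$ are weakly dense among all laws on $[0,R]^2$.
\end{lemma}
\begin{proof}
The integrals in (\ref{Delta}) cancel when summed over a permutation, which gives the identity. For $x\ne y$, put $u_j=y+j(x-y)/\ell$. The pairs
\[
(x,y),\ (u_0,u_1),\ \ldots,\ (u_{\ell-1},u_\ell)
\]
form a pattern, and its energy law gives $(x,y)$ the mass $\ell/(\ell+1)$. By concatenating copies of such patterns we approximate every finitely supported law off the diagonal, and these laws are dense.
\end{proof}

The minimizer in (\ref{gain}) may have unbounded support. Truncating it could destroy cancellations in $g_l(Q)$. We avoid this by adding a small background which masks the part removed.

\begin{lemma}\label{compact}
For every $\epsilon>0$ there are a law $G'$ with compact support in $(0,\infty)$ and a compactly supported law $Q'$ such that $W_1(G',G)<\epsilon$ and $\tau'\|\Delta_{Q'}\|_{G'}<\omega(G)+\epsilon$. Here $\tau'$ is the value of $\tau$ for $G'$.
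\end{lemma}
\begin{proof}
Let $Q$ attain (\ref{gain}), and let $Q^R$ be its restriction to the complement of $[0,R]^2$. Let $\bar H$ be the law of $r+td$, where $(x,y)\sim Q$ and $t$ is independent and uniform on $(-\rho,\rb)$. Define $\bar H^R\le\bar H$ in the same way from $Q^R$. Let $\bar G$ be the law proportional to $\bar H(du)/(1+u)$, which has a finite mean. Put $G^\eta=(1-\eta)G+\eta\bar G$ and $w_l^\eta=\int\pi_l\,dG^\eta$.

We claim that $\|\Delta_{Q^R}\|_{G^\eta}\to0$ as $R\to\infty$. The kernel term of Lemma \ref{norm} tends to zero by dominated convergence, since $0\le{\cal K}_{G^\eta}\le{\cal K}_G/(1-\eta)$. For the other term, (\ref{g}) gives $|g_l(Q^R)|\le\int|\pi_l'|\,d\bar H^R$. The range $u<1$ contributes $O(|Q^R|^2)$ to $\sum_lg_l(Q^R)^2/w_l^\eta$, by the bounds preceding (\ref{cont}). For $u\ge1$, use $w_l^\eta\ge\eta\int\pi_l(u)(1+u)^{-1}d\bar H$ and $\sum_l\pi_l'(u)^2/\pi_l(u)=1/u$. The Cauchy--Schwarz inequality yields
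\[
\sum_l\frac1{w_l^\eta}\Big(\int_{u\ge1}|\pi_l'|\,d\bar H^R\Big)^2\le\frac1\eta\int_{u\ge1}\frac{1+u}u\,d\bar H^R\le\frac{2|Q^R|}\eta .
\]
This proves the claim.

Let $Q'$ be $Q$ conditioned on $[0,R]^2$. As $R\to\infty$, $\|\Delta_{Q'}\|_{G^\eta}\to\|\Delta_Q\|_{G^\eta}\le(1-\eta)^{-1/2}\|\Delta_Q\|_G$. Take $\eta$ small and then $R$ large. Finally, let $G'$ be the image of $G^\eta$ under clipping to $[1/R',R']$. For large $R'$ the lemma follows from (\ref{cont}).
\end{proof}

An exact rearrangement needs exact numbers of cells of each type, so our priors are not product measures. The next lemma shows that this does not affect the likelihood ratio.

\begin{lemma}\label{lan}
Let $\bar q$ be a law, and let $(1+f_j)\bar q$, $1\le j\le\ell$, be laws with $f_j\in L^2(\bar q)$. Put $f=\sum f_j$. Assign each of these $\ell$ laws to $S$ of $k$ coordinates, using $S\ell$ distinct coordinates chosen uniformly at random, and assign $\bar q$ to the rest. Draw the coordinates independently given the assignment. If $S/\sqrt k\to t\in(0,\infty)$, the likelihood ratio $\Lambda$ with respect to $\bar q^{\otimes k}$ satisfies, under $\bar q^{\otimes k}$,
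\[
\log\Lambda=\frac t{\sqrt k}\sum_{i=1}^kf(\zeta_i)-\frac{t^2}2\langle f,f\rangle+o_p(1).
\]
\end{lemma}
\begin{proof}
The expansion holds for $\Lambda'=\prod_i\{1+Sf(\zeta_i)/k\}$ by Taylor's formula, because $f\in L^2(\bar q)$. It therefore suffices to show $E(\Lambda-\Lambda')^2\to0$. Put $I=t^2\langle f,f\rangle$. Then
\[
E\Lambda'^2=\{1+S^2\langle f,f\rangle/k^2\}^k\to e^I,\qquad E\Lambda\Lambda'=\prod_{j}\{1+S\langle f_j,f\rangle/k\}^S\to e^I .
\]
List the functions with multiplicity as $f_u$, $u\le S\ell$. Expanding over the coincidences between two independent assignments gives
\[
E\Lambda^2=\sum_{j=0}^{S\ell}\frac1{j!\,k^{(j)}}\sum\prod_{i=1}^j\langle f_{u_i},f_{u_i'}\rangle ,
\]
where the inner sum is over distinct $u_1,\ldots,u_j$ and distinct $u_1',\ldots,u_j'$. The $j$th term tends to $I^j/j!$. It is bounded by $C^j/j!$, since $k^{(j)}\ge(k/2)^j$ for $j\le k/2$. So $E\Lambda^2\to e^I$.
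\end{proof}

\begin{lemma}\label{bound}
Let $G$ have compact support in $(0,\infty)$ and let $Q$ be a compactly supported law. Suppose that for each $R$ there is $\epsilon>0$ such that, for large $n$, the class $\cS_n$ contains every $\bP$ with $np_*\le R$ and $W_1(G_{n,\bP},G)\le\epsilon$. Then
\[
\limsup_n\Pi_n(\cS_n)\le\bar\Phi(z_{1-\alpha}-\delta\tau\|\Delta_Q\|_G).
\]
\end{lemma}
\begin{proof}
By Lemma \ref{cycles} and (\ref{cont}), we may assume that $Q$ is the energy law of a pattern $(x_j,y_j)_{j\le\ell}$ with energy $\cE$. Fix $\delta'>\delta$. Choose $n'\sim n$ such that $(\rho n'-n_1)/\sqrt n$ and $(\rb n'-n_2)/\sqrt n$ tend to infinity. Put
\[
c_0=\int x^{-1}dG,\qquad \tilde G(dx)=\frac{G(dx)}{c_0x},\qquad k=\lceil c_0n'\rceil,\qquad S=\lceil\delta'\tau\sqrt n/\cE\rceil .
\]

We give each of the $k$ cells a pair of intensities. Under the alternative prior, $S$ copies of the pattern occupy $S\ell$ uniformly chosen cells. Every other cell receives $(\lambda_i,\lambda_i)$, with the $\lambda_i$ drawn independently from $\tilde G$. The null prior is the same, except that $(x_j,y_j)$ is replaced by $(r_j,r_j)$. In both cases the two coordinates have the same total, $n'+O_p(\sqrt n)$. Dividing by this total defines $\bP_1$ and $\bP_2$. They are equal under the null prior and are exact rearrangements under the alternative prior. By the law of large numbers, $\bP_1\in\cS_n$ with probability tending to one. By (\ref{sigma}), $n^2\sigma_k/(\tau\sqrt n)\cp1$, so $\SNR\cp\delta'$ under the alternative prior.

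Now observe independent Poisson counts, with law $q_{x,y}$ in a cell with intensities $(x,y)$. With probability tending to one, the two totals exceed $n_1$ and $n_2$. Random subsamples of these sizes then have the required multinomial laws. So it suffices to bound the power of a test of size $\alpha+o(1)$ between the two Poisson mixtures.

Apply Lemma \ref{lan} to both mixtures, with $\bar q=\int q_{\lambda,\lambda}\,d\tilde G$ and $t=\delta'\tau/(\cE\sqrt{c_0})$. The densities are square integrable by the factorial bounds preceding (\ref{cont}). Note that $c_0\bar q=\nu$ for $m\ge1$, and that $q_{x,y}=q_{r,r}$ at $(0,0)$. By Le Cam's third lemma, the log likelihood ratio of the two mixtures tends to $N(-I/2,I)$ under the null mixture, where
\[
I=t^2\sum_\zeta\frac{\{\sum_j(q_{x_j,y_j}-q_{r_j,r_j})\}^2}{\bar q}=\delta'^2\tau^2\|\Delta_Q\|_G^2 .
\]
The Neyman--Pearson lemma bounds the limiting power by $\bar\Phi(z_{1-\alpha}-\sqrt I)$. Let $\delta'\downarrow\delta$.
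\end{proof}

\subsection{Attainment}
By a diagonal argument, it suffices to work along sequences in $\cS_{n,\epsilon_n}$ with $\epsilon_n\to0$. We use tests of asymptotic size $\alpha'<\alpha$ and then let $\alpha'\uparrow\alpha$. Passing to subsequences, we may assume that $\SNR$ is bounded or tends to infinity.

\medskip\noindent{\bf Proof of Theorem \ref{moment}.}
Theorem \ref{clt} shows that the stated power is attained. For the converse, let $G$ be the gamma law with mean $\mu$ and scale $\kappa$, or the point mass at $\mu$ if $\kappa=0$. Let $G_R$ be its image under clipping to $[1/R,R]$. For fixed $\epsilon$ and large $R$, Lemma \ref{bound} applies to (\ref{mclass}) with $G_R$ and $Q_{G_R}$. By Lemma \ref{norm}, it remains to show $J(G_R)\to J(G)=1/(1+\kappa)$. The terms of the series in (\ref{J}) converge, and they are bounded by $\int(l-x)^2\pi_l(x)\,dG_R$. These bounds converge termwise, and their sum, the mean of $G_R$, converges to $\mu$. The generalized dominated convergence theorem applies. \qed

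\medskip\noindent{\bf Proof of Theorem \ref{local}.}
Lemmas \ref{compact} and \ref{bound} show that the stated power cannot be exceeded. To attain it, fix a large $M$, set $\psi(0,0)=0$, and put
\[
\psi=\Delta_{Q_M}/\nu\quad(1\le m\le M),\qquad \psi=Kt_M(Q_M)/\tau_M^2\quad(m>M).
\]
Then $\sum_{a+b=m}B\psi=0$ for each $m$, and $\sum\psi^2\nu=I_M^*$. Differentiating $I_M$ along the segment from $Q_M$ to the point mass at $(x,y)$ gives
\begin{equation}\label{dual}
\sum_\zeta\psi\,\Delta_{x,y}\ge I_M^*\qquad\mbox{for all }x,y\ge0 .
\end{equation}

Choose $n'\sim n$ such that $(n_1-\rho n')/\sqrt n$ and $(n_2-\rb n')/\sqrt n$ tend to infinity. Take random subsamples of independent Poisson sizes with means $\rho n'$ and $\rb n'$. Up to an event of probability $o(1)$, this yields independent counts $\zeta_i\sim q_{x_i,y_i}$, with $x_i=n'p_{1i}$ and $y_i=n'p_{2i}$. We reject when
\[
Z=\sum_i\psi(\zeta_i)>z_{1-\alpha'}\sqrt{nI_M^*}.
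\]
Let $\cE=\sum d_i^2$. Under $H_0$, $EZ=0$. For every rearrangement, Lemma \ref{cycles} and (\ref{dual}) give $EZ\ge I_M^*\cE$.

Let $V(x,y)$ be the variance of $\psi$ under $q_{x,y}$. The variance of $K$ is $2u^2+4d^2u$, with $u=x/\rho+y/\rb$. Since $\psi$ is a multiple of $K$ plus a bounded function,
\[
V(x,y)\le C\{1+x^2+y^2+d^2(x+y)\}.
\]
The function $V(x,x)/x$ is continuous on $[0,\infty)$ and grows at most linearly. Convergence of the shapes in $W_1$ therefore gives $\sum_iV(x_i,x_i)\sim nI_M^*$.

Call a cell heavy if $\max(x_i,y_i)>R$, where $R\ge1$. By uniform integrability,
\[
\sum_{\rm heavy}(x_i^2+y_i^2)\le4\sum_{x_i>R}x_i^2\le n\eta_R
\]
for large $n$, with $\eta_R\to0$ as $R\to\infty$. In particular $\max x_i=o(\sqrt n)$. So the heavy cells contribute at most $Cn\eta_R+o(\sqrt n)\cE$ to each of $\sum V(x_i,y_i)$, $\sum V(x_i,x_i)$ and $\sum|d_i|$. On $[0,R]^2$ the function $V$ is smooth, so
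\[
|V(x,y)-V(x,x)+d\,\partial_yV(0,0)|\le C_R(x+y)|d| .
\]
Also $\sum d_i=0$ and $\sum(x_i+y_i)|d_i|=O(\sqrt{n\cE})$. Letting $n\to\infty$ and then $R\to\infty$, we obtain
\[
\Var\,Z=nI_M^*+o(n+\sqrt n\,\cE).
\]

If $\SNR\to\infty$, then $\cE/\sqrt n\to\infty$, and the power tends to one by Chebyshev's inequality. If $\SNR$ is bounded, then $\cE=\{\SNR+o(1)\}\tau\sqrt n$ by (\ref{sigma}). On $[0,R]^2$ the fourth moment of $\psi$ is at most $C_R(x+y)$, so the sum over cells that are not heavy satisfies Lyapunov's condition. The heavy cells carry a fraction $O(\eta_R)+o(1)$ of the variance. Hence $(Z-EZ)/\sqrt{nI_M^*}\cd N(0,1)$. The size tends to $\alpha'$, and the limiting power is at least $\bar\Phi(z_{1-\alpha'}-\delta\tau\sqrt{I_M^*})$. Let $M\to\infty$ and use Lemma \ref{finite}. \qed

\section{Neighborhood Test}\label{neighbor}
Plunkett and Park also consider the null hypothesis $\SNR\le\delta_0$. Define the optimal power as before, with the size now controlled over all rearrangements satisfying this inequality.

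\begin{corollary}
Let $0<\delta_0<\delta$. For testing $\SNR\le\delta_0$ against $\SNR\ge\delta$ among rearrangements, the classes (\ref{mclass}) have optimal power
\[
\bar\Phi\Big(z_{1-\alpha}-(\delta-\delta_0)\sqrt{1+\theta/(1+\kappa)}\Big).
\]
It is attained asymptotically by rejecting when $T^*-\hat\omega\delta_0>z_{1-\alpha}$.
\end{corollary}
\begin{proof}
Attainment follows from Theorem \ref{clt}. For the converse, choose a rational $j_0/j\in(0,\delta_0/\delta')$. In the proof of Lemma \ref{bound}, use as the pattern $j$ copies of the original one, and leave $j_0$ of them unchanged under the null prior. Under that prior $\SNR\cp\delta'j_0/j<\delta_0$, and $\sqrt I$ is multiplied by $1-j_0/j$. Let $j_0/j\uparrow\delta_0/\delta'$ and continue as in the proof of Theorem \ref{moment}.
\end{proof}

\section{Examples}\label{examples}
Table \ref{tab} evaluates the formula of Theorem \ref{moment}. The limiting power of $T$ is $0.26$ in every entry.

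\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
\hline
$n_1:n_2$ & $1:1$ & $1:2$ & $1:4$ & $1:9$\\ \hline
$\kappa=0$ & 0.26 & 0.30 & 0.43 & 0.69\\
$\kappa=1$ & 0.26 & 0.28 & 0.35 & 0.51\\
$\kappa=4$ & 0.26 & 0.27 & 0.30 & 0.37\\ \hline
\end{tabular}
\caption{Optimal limiting power for $\alpha=0.05$ and $\delta=1$. These values are not simulated.}\label{tab}
\end{table}

Next let $p_{1i}\propto i^{-\gamma}$ with $0<\gamma<1/2$, and let $n/k\to\lambda\in(0,\infty)$. By Riemann sums, the shape converges in $W_1$ to the Pareto law with index $(1-\gamma)/\gamma$ and lower endpoint $\lambda(1-\gamma)$. The simulations of Plunkett and Park use $\gamma=0.45$ and $n_1=n_2$. At this shape their power function is exactly optimal, by Theorems \ref{local} and \ref{value}.

For $\gamma=0.45$ and $\rho\ne1/2$, the Pareto law has infinite variance, so $T^*$ gains nothing in the limit. The optimal gain is nevertheless larger than one. As $\lambda\downarrow0$ it tends to $\sqrt{1+\theta}$, which is $2.13$ for the ratio $1:9$.

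\section{Concluding Remarks}\label{conclusion}
For sparse tables with comparable sample sizes, the power that the Euclidean test guarantees against rearrangements can be improved precisely when the samples are asymptotically unbalanced, and (\ref{gain}) gives the exact amount. The statistic $T^*$ needs no tuning and is minimax over the classes (\ref{mclass}). The tests used for a general shape are less practical, since they depend on $G$ and on random subsampling. We have evaluated $\omega(G)$ in closed form for unequal samples only at gamma laws and point masses.

\appendix
\section{Proof of Lemma \ref{ratio}}
Let $\eta_n$ be as in Section \ref{normal}. We have $E\hat s=s$, and $v\le p_*s$ gives
\[
\Var\,\hat s\le C(v/n+s/n^2)\le C\eta_ns^2 .
\]
The estimator $\hat v$ is the $U$-statistic whose kernel is the symmetrization of
\[
1\{i_1=i_2=i_3\}-1\{i_1=i_2\}1\{i_3=i_4\},
\]
so $E\hat v=v$. Given one argument $i$, the conditional mean of the kernel is $\frac34(p_i-s)^2+\frac12s(p_i-s)$ plus a constant. Its variance is at most $Cp_*^2v$. Given two arguments $i,j$, the conditional mean is a linear combination of $p_i1\{i=j\}$, $s1\{i=j\}$, $p_i^2$, $p_j^2$ and $p_ip_j$. Each of these has second moment at most $p_*^2s$. The kernel itself has second moment at most $Cp_*s$. Hoeffding's variance formula gives
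\[
\Var\,\hat v\le C\Big(\frac{p_*^2v}n+\frac{p_*^2s}{n^2}+\frac{p_*s}{n^3}\Big)\le C\eta_n\Big(v+\frac sn\Big)^2 .
\]
Thus $\{\hat s+n\max(\hat v,0)\}/(s+nv)\cp1$, and the lemma follows. \qed

\end{document}
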